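\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Sharp conditioning of the equispaced Bernstein--Vandermonde matrix on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a polynomial of degree $n$ in Bernstein form to data on the equispaced lattice of order $m$ in a $d$-simplex leads to a Bernstein--Vandermonde matrix. Its conditioning can be measured in the Euclidean norm of the coefficients or, following Allen and Kirby, in the $L^2$ norm of the polynomial. In this paper, we determine both condition numbers for all $m\geq n\geq 1$, up to factors that depend only on $d$. For interpolation, they grow like $e^nn^{-1/2}$ and $2^nn^{d/2-5/4}(\log n)^{-3/2}$, so neither exponential rate depends on the dimension. The first estimate comes from a formula for the inverse in terms of composition operators, and the second from a sharp estimate for Dirichlet averages of orthogonal polynomials. Additionally, we extend the Coppersmith--Rivlin inequality to simplices of any fixed dimension with the optimal exponent, and we obtain error bounds for the block $LU$ algorithm when its factors are stored to working precision.
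\end{abstract}

\section{Introduction}

Let $m\geq n\geq 1$ be integers, and suppose that a function is known at the equispaced points $\alpha/m$ of a $d$-simplex. Its least squares approximation of total degree $n$, which is the interpolant when $m=n$, is found in Bernstein form by solving a system with the Bernstein--Vandermonde matrix $V^{d,m,n}$. Several algorithms exploit the structure of this system. For example, Marco and Mart\'{i}nez \cite{marco} used total positivity when $d=1$, and Ainsworth and S\'{a}nchez \cite{ainsworth} used the Newton form of the interpolant.

Allen and Kirby \cite{allenkirby} sought to explain why such algorithms are more accurate than the Euclidean condition number $\kappa_2$ suggests. They measured the solution in $L^2$, which gives a second condition number $\kappa_{M\rightarrow 2}$, and found numerically that it is the smaller of the two in the univariate case. They also gave a block $LU$ decomposition of $V^{d,n,n}$ and observed nearly the same accuracy for $d=2,3$ as for $d=1$. The growth of the two condition numbers, and its dependence on $d$, were not determined. Total positivity cannot settle this, since $V^{2,n,n}$ can have negative principal minors \cite{negative41,negative24}. The eigenvalues are known \cite{cooper}, but the matrix is not normal, and so they bound $\kappa_2$ only from below.

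The same question is classical in approximation theory. For $m=n$, Sch\"{o}nhage \cite{schonhage} found the asymptotics of the Lebesgue constant on an interval, and Bos \cite{bos} and Bloom \cite{bloom} studied its exponential growth on the simplex. For $d=1$ and $m>n$, Coppersmith and Rivlin \cite{coppersmith} showed that the largest possible norm of a polynomial bounded by one at the nodes is exponential in $n^2/m$, and Rakhmanov \cite{rakhmanov} described where the growth occurs. These estimates limit the stability of methods for approximation from equispaced data \cite{adcock,platte}.

In this paper, we determine both condition numbers. Let
\begin{equation}
\label{eq:GZ}
G=\frac{\sqrt{(m+n)!\,(m-n)!}}{m!}\qquad\text{and}\qquad Z=2+\frac{n^2}{m}.
\end{equation}
We prove that for all $m\geq n\geq 1$,
\begin{equation}
\label{eq:main}
\kappa_2(V^{d,m,n})\asymp\frac{m^n}{n!}\binom{m+n}{2n}^{-1/2}
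\quad\text{and}\quad
\kappa_{M\rightarrow 2}(V^{d,m,n})\asymp\frac{G\,Z^{d/2-1}}{(\log Z)^{3/2}},
\end{equation}
where the constants in the upper and lower bounds depend only on $d$ (Corollaries~\ref{cor:kappa2} and~\ref{cor:kappaM}). To our knowledge, these estimates are new even for $d=1$. For interpolation, the $L^2$ norm gains a factor $(e/2)^n$, up to powers of $n$, in every fixed dimension. Moreover, the norm of the least squares operator, from the root mean square of the data to $L^2$, has the same order on every simplex as on an interval (Theorem~\ref{thm:inverseL2}).

The method also shows that the largest uniform norm of a polynomial bounded by one at the nodes is $G$, up to a power of $Z$ depending on $d$ (Theorem~\ref{thm:uniform}). Finally, we combine our estimates with a backward error analysis to account for the behavior of the block $LU$ algorithm.

\section{Inverse Formulas}

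\subsection{Notation and Preliminaries}

We identify the $d$-simplex with $S_d=\{x\in[0,\infty)^{d+1}:x_0+\dots+x_d=1\}$, and we use the usual notation for multiindices of length $d+1$. There are $N_m=\binom{m+d}{d}$ multiindices of order $m$. With $B^n_\beta(x)=n!\,x^\beta/\beta!$, the matrix $V=V^{d,m,n}$ has entries
\[
V_{\alpha\beta}=B^n_\beta(\alpha/m),\qquad |\alpha|=m,\quad|\beta|=n.
\]
Constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d$ unless stated otherwise. We write $(a)_k=a(a+1)\cdots(a+k-1)$.

The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ on any simplex refer to the uniform probability measure. Let $\cP_n$ be the space of polynomials of degree at most $n$ on $S_d$, and let
\[
\|p\|_{\mathrm{grid}}^2=\frac{1}{N_m}\sum_{|\alpha|=m}p(\alpha/m)^2.
\]
If $M_{\beta\gamma}=\langle B^n_\beta,B^n_\gamma\rangle$ is the mass matrix, then the condition number of \cite{allenkirby} extends to $V$ as
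\begin{equation}
\label{eq:defkappa}
\kappa_{M\rightarrow2}(V)=\kappa_2(VM^{-1/2})
=\max_{0\neq p\in\cP_n}\frac{\|p\|_{\mathrm{grid}}}{\|p\|}\cdot
\max_{0\neq p\in\cP_n}\frac{\|p\|}{\|p\|_{\mathrm{grid}}},
\end{equation}
where $\kappa_2=\sigma_{\max}/\sigma_{\min}$.

Let $\cE_k$ be the orthogonal complement of $\cP_{k-1}$ in $\cP_k$, and let $q_k$ denote the component of a polynomial $q$ in $\cE_k$. We need three standard facts \cite{derriennic,dunklxu}. The first is the spectral decomposition of the mass matrix (see also \cite{allenkirbymass}). For $q\in\cE_k$ and $k\leq m$,
\begin{equation}
\label{eq:durrmeyer}
N_m\sum_{|\alpha|=m}\langle q,B^m_\alpha\rangle B^m_\alpha=\mu_k(m)\,q,
\qquad
\mu_k(m)=\prod_{i=0}^{k-1}\frac{m-i}{m+i+d+1}.
\end{equation}
Note that $\mu_n(m)^{-1/2}\asymp G$. Second, the operator
\[
\cL=-\sum_{i<j}(\partial_i-\partial_j)\,\xi_i\xi_j\,(\partial_i-\partial_j)
\]
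is symmetric on $C^2(S_d)$ and acts on $\cE_k$ as multiplication by $k(k+d)$. Third, if $\xi'=(\xi_1,\dots,\xi_d)/(1-\xi_0)$, then
\begin{equation}
\label{eq:jacobi}
q_k(\xi)=\sqrt{\frac{2k+d}{d}}\,\sum_{j=0}^k(1-\xi_0)^jP^{(0,2j+d-1)}_{k-j}(1-2\xi_0)\,q_{kj}(\xi'),
\end{equation}
where $P^{(\cdot,\cdot)}_r$ is the Jacobi polynomial and $q_{kj}$ lies in the space $\cE_j$ of $S_{d-1}$. The terms are orthogonal, and each, with the factor in front, has norm $\|q_{kj}\|$. The simplex $S_0$ is a point, so only $j=0$ occurs when $d=1$.

We will also use the functions $g_y(t)=e^{-t}t^y/\Gamma(y+1)$ for $y,t\geq0$. Stirling's formula and the inequality $y\log(t/y)\leq2(\sqrt{ty}-y)$ give
\begin{equation}
\label{eq:gamma}
g_y(t)\lesssim(1+y)^{-1/2}e^{-(\sqrt t-\sqrt y)^2}.
\end{equation}

\subsection{Dirichlet Averages and Degree Elevation}

For real $s\geq1$ and $y\in sS_d$, consider the Dirichlet probability density
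\begin{equation}
\label{eq:rho}
\rho_y(\xi)=\frac{\Gamma(s+d+1)}{d!}\prod_{i=0}^d\frac{\xi_i^{y_i}}{\Gamma(y_i+1)}
=c_s\prod_{i=0}^dg_{y_i}(s\xi_i),\qquad c_s\asymp s^{d+1/2},
\end{equation}
and define $A_sq(y)=\langle q,\rho_y\rangle$. This is the multivariate form of the Beta operator of Lupa\c{s} \cite{lupas}. The next lemma expresses the known relationship between Jacobi polynomials, Hahn polynomials, and Bernstein coefficients \cite{griffiths,waldron}. We write $\bfc^m(q)$ for the vector of degree $m$ Bernstein coefficients of $q$.

\begin{lemma}
\label{lem:hahn}
Let $m\geq n$. The map $q\mapsto p$ given by $p(x)=A_mq(mx)$ is a bijection of $\cP_n$, and
\begin{equation}
\label{eq:hahn}
\|p\|_{\mathrm{grid}}^2=\sum_{k=0}^n\mu_k(m)\|q_k\|^2,
\qquad
\|\bfc^m(q)\|_2^2=N_m\sum_{k=0}^n\frac{\|q_k\|^2}{\mu_k(m)}.
\end{equation}
\end{lemma}

\begin{proof}
The operator $A_m$ sends $\xi^\gamma$ to $\prod_i(y_i+1)_{\gamma_i}/(m+d+1)_{|\gamma|}$, and so $p\in\cP_n$. Since $\rho_\alpha=N_mB^m_\alpha$, pairing (\ref{eq:durrmeyer}) with $q_l$ gives
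\[
\frac1{N_m}\sum_{|\alpha|=m}A_mq_k(\alpha)\,A_mq_l(\alpha)=\mu_k(m)\langle q_k,q_l\rangle.
\]
This proves the first identity, and hence bijectivity. By (\ref{eq:durrmeyer}), the entries of $\bfc^m(q_k)$ are $A_mq_k(\alpha)/\mu_k(m)$, which gives the second identity.
\end{proof}

The degree elevation matrix $E$, defined by $E\bfc^n(q)=\bfc^m(q)$, has entries $E_{\alpha\gamma}=\binom mn^{-1}\prod_i\binom{\alpha_i}{\gamma_i}$. The ratio $\mu_k(n)/\mu_k(m)$ is nonincreasing in $k$. Therefore, Lemma~\ref{lem:hahn} gives the following.

\begin{corollary}
\label{cor:elevation}
The smallest singular value of $E$ satisfies
\[
\sigma_{\min}(E)^2=\frac{N_m\,\mu_n(n)}{N_n\,\mu_n(m)}=\binom mn^{-2}\binom{m+n+d}{m-n},
\]
and it is attained at $\bfc^n(q)$ for every nonzero $q\in\cE_n$.
\end{corollary}

\subsection{An Integral Formula}

For $|\gamma|=n$, define
\[
Q_\gamma(x)=\binom mn^{-1}\prod_{i=0}^d\binom{mx_i}{\gamma_i}
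\qquad\text{and}\qquad
\lambda=\frac{m^n}{n!}\binom mn^{-1},
\]
so that $Q_\gamma-\lambda B^n_\gamma\in\cP_{n-1}$. Let $W$ be the square matrix with columns $\bfc^n(Q_\gamma)$. Since $Q_\gamma(\alpha/m)=E_{\alpha\gamma}$, we have that $VW=E$. As $E$ is injective, $W$ is invertible and
\begin{equation}
\label{eq:factor}
V=EW^{-1}.
\end{equation}
Thus the pseudoinverse of $V$ is $WE^+$, and $W=V^{-1}$ when $m=n$.

For a vector $\bfa=(a_\beta)_{|\beta|=n}$, let $F_{\bfa}(t)=\sum_\beta a_\beta t^\beta$. Let $[\,\cdot\,]_n$ denote the homogeneous part of degree $n$ of a power series in $t=(t_0,\dots,t_d)$.

\begin{theorem}
\label{thm:formula}
For every $\bfa$,
\begin{equation}
\label{eq:formula}
F_{W^T\bfa}(t)=\lambda\,m\int_0^\infty e^{-mu}\Big[F_{\bfa}\big(u+\log(1+t_0),\dots,u+\log(1+t_d)\big)\Big]_n\,du.
\end{equation}
\end{theorem}

\begin{proof}
Let $|\eta|\leq n$. Multiplying by $(x_0+\dots+x_d)^{n-|\eta|}$ shows that the coefficient of $B^n_\beta$ in $(mx)^\eta/\eta!$ vanishes unless $\eta\leq\beta$, in which case it is
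\[
\frac{m^{|\eta|}(n-|\eta|)!}{n!}\binom\beta\eta
=\frac{m^n}{n!}\,m\int_0^\infty e^{-mu}\prod_{i=0}^d\binom{\beta_i}{\eta_i}u^{\beta_i-\eta_i}\,du.
\]
Put $\ell_i=\log(1+t_i)$. Then $\prod_i\binom{mx_i}{\gamma_i}$ is the coefficient of $t^\gamma$ in
\[
\prod_i(1+t_i)^{mx_i}=\sum_\eta\ell^\eta\,\frac{(mx)^\eta}{\eta!},
\]
and only $\eta\leq\gamma$ contribute to it. Summing over $\eta$ with the binomial theorem, we find that $W_{\beta\gamma}$ is the coefficient of $t^\gamma$ in $\lambda m\int_0^\infty e^{-mu}\prod_i(u+\ell_i)^{\beta_i}du$.
\end{proof}

\begin{remark}
The square matrix $V^{d,n,n}$ is also known as the Wright--Fisher matrix and as the multinomial Dyson matrix \cite{jky}. Moak \cite{moak} expressed its inverse by signed sums of binomial coefficients and Stirling numbers, and expanding (\ref{eq:formula}) gives a formula of that kind. The integral form lets us estimate the norm without losing the cancellation in those sums.
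\end{remark}

\section{Conditioning in the 2-norm}

The Euclidean norm of $\bfa$ is the norm of $F_{\bfa}$ in the Hardy space $H^2$ of the polydisc, and the integrand in (\ref{eq:formula}) applies the same composition operator in each variable. Littlewood's theorem \cite[Chapter~3]{cowen} states that if $\varphi$ is an analytic self-map of the unit disc, then $f\mapsto f\circ\varphi$ has norm at most
\[
\left(\frac{1+|\varphi(0)|}{1-|\varphi(0)|}\right)^{1/2}
\]
on $H^2$ of the disc. The next lemma supplies a suitable self-map.

\begin{lemma}
\label{lem:disc}
If $v>0$ and $|t|\leq1$, then $|\log(\cosh v+t\sinh v)|\leq v$.
\end{lemma}

\begin{proof}
Write $w=\cosh v+t\sinh v=e^{a+ib}$ with $|b|<\pi/2$. The inequality $|w-\cosh v|\leq\sinh v$ is equivalent to $\cosh a\leq\cosh v\cos b$. Since $\cos b\cosh b\leq1$ and $r\mapsto\cosh\sqrt r$ is convex,
\[
\cosh v\geq\cosh a\cosh b=\frac{\cosh(a+b)+\cosh(a-b)}2\geq\cosh\sqrt{a^2+b^2}.\qedhere
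\]
\end{proof}

\begin{theorem}
\label{thm:sigmamin}
Let $m\geq n\geq1$ and
\[
\sigma_*=\frac{n!}{m^n}\binom{m+n+d}{m-n}^{1/2}.
\]
Then $\sigma_*/J\leq\sigma_{\min}(V)\leq\sigma_*$, where $J=J(d,m,n)\lesssim1$. For fixed $d$,
\[
J=\frac{3m}{3m-2n}+o(1)\qquad\text{as $m\rightarrow\infty$, uniformly in $n\leq m$.}
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:elevation}, $\sigma_*=\sigma_{\min}(E)/\lambda$. Let $0\neq q\in\cE_n$ and $\bfb=\bfc^n(q)$. Then $W\bfb$ is the coefficient vector of a polynomial in $\lambda q+\cP_{n-1}$, and so $\|W\bfb\|_2\geq\lambda\|\bfb\|_2$ by (\ref{eq:hahn}). Since $\|VW\bfb\|_2=\sigma_{\min}(E)\|\bfb\|_2$, we have that $\sigma_{\min}(V)\leq\sigma_*$.

By (\ref{eq:factor}), it remains to show that $\|W\|_2\leq\lambda J$. In (\ref{eq:formula}), put $u=\log\cosh v$ and
\[
\varphi(t)=\frac{u+\log(1+t\tanh v)}{v}.
\]
By Lemma~\ref{lem:disc}, $\varphi$ is a self-map of the disc with $\varphi(0)=u/v$. By homogeneity, the bracket in (\ref{eq:formula}) equals
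\[
\left(\frac{v}{\tanh v}\right)^n\Big[F_{\bfa}\big(\varphi(t_0),\dots,\varphi(t_d)\big)\Big]_n.
\]
We apply Littlewood's theorem in each variable and use that $[\,\cdot\,]_n$ is an orthogonal projection. This gives $\|W\|_2\leq\lambda J$ with
\[
J=m\int_0^\infty(\cosh v)^{-m}\left(\frac v{\tanh v}\right)^n\omega(v)\tanh v\,dv,
\qquad
\omega(v)=\left(\frac{v+u}{v-u}\right)^{\frac{d+1}2}.
\]
The function $\omega$ tends to $1$ as $v\rightarrow0$ and grows polynomially at infinity. Since $n\leq m$, the product of the first two factors in the integrand is at most $(v/\sinh v)^m$. Hence $J$ is finite, and the contribution of $v\geq1$ is exponentially small in $m$.

On $[0,1]$ we have that $v/\sinh v\leq e^{-cv^2}$ for some $c>0$. Substituting $v=r/\sqrt m$ and using dominated convergence, we obtain, uniformly in $n\leq m$,
\[
J=\int_0^\infty r\exp\left(-\frac{r^2}2+\frac{nr^2}{3m}\right)dr+o(1)=\frac{3m}{3m-2n}+o(1).
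\]
In particular, $J$ is bounded in terms of $d$.
\end{proof}

For interpolation in any fixed dimension, Theorem~\ref{thm:sigmamin} reads
\[
\frac{n^n}{n!}\leq\left\|(V^{d,n,n})^{-1}\right\|_2\leq(3+o(1))\frac{n^n}{n!}.
\]
When $m/n\rightarrow\infty$, it gives $\sigma_{\min}(V)\sim\sigma_*$.

\begin{corollary}
\label{cor:kappa2}
For all $m\geq n\geq1$,
\[
\kappa_2(V)\asymp\frac{m^n}{n!}\binom{m+n}{2n}^{-1/2}\asymp\frac{2^n}{n^{1/4}}\prod_{j=1}^{n-1}\left(1-\frac{j^2}{m^2}\right)^{-1/2}.
\]
\end{corollary}

\begin{proof}
We have that $B^n_\beta(x)=n!\,e^nn^{-n}\prod_ig_{\beta_i}(nx_i)$. By (\ref{eq:gamma}), the factor with the largest $\beta_i$ is $\lesssim n^{-1/2}$. Each $g_b$ is unimodal, is bounded by one, and has integral one, so $\sum_{a\geq0}g_b(an/m)\leq1+m/n$. Therefore, the column sums of $V$ are $\lesssim(m/n)^d$. The row sums equal one, and so $\sigma_{\max}(V)\lesssim(m/n)^{d/2}$. The constant vector gives the reverse inequality.

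Since $\binom{m+n+d}{m-n}\asymp(m/n)^d\binom{m+n}{2n}$, the first estimate follows from Theorem~\ref{thm:sigmamin}. The second follows from $\binom{2n}n\asymp4^n/\sqrt n$ and
\[
\frac{(m+n)!}{(m-n)!}=m^{2n}\left(1+\frac nm\right)\prod_{j=1}^{n-1}\left(1-\frac{j^2}{m^2}\right).\qedhere
\]
\end{proof}

\section{Conditioning in the $L^2$ norm}

\subsection{The Norm of the Matrix}

We begin with the first factor in (\ref{eq:defkappa}), which is governed by the vertices.

\begin{lemma}
\label{lem:forward}
For all $m\geq n\geq1$, we have that $\max_{0\neq p\in\cP_n}\|p\|_{\mathrm{grid}}/\|p\|\asymp Z^{d/2}$.
\end{lemma}

\begin{proof}
Let $p$ be a univariate polynomial of degree at most $n$ on a fixed interval $I$. The $L^2$ Markov inequality $\|p'\|_{L^2(I)}\leq C_In^2\|p\|_{L^2(I)}$ \cite{hille} gives
\[
\sum_{a/m\in I}p(a/m)^2\leq C_I'\int_I\left(mp^2+|pp'|\right)\leq C_I''\,mZ\int_Ip^2.
\]
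A point of $S_d$ with $x_j>0$ has a relative neighborhood in $S_d$ that is a box in the coordinates $x_i$, $i\neq j$. Finitely many such boxes cover $S_d$, and the nodes in each of them form a product grid. Applying the univariate estimate in each coordinate proves the upper bound.

For the lower bound, $h_k=P^{(0,d-1)}_k(1-2x_0)$ lies in $\cE_k$, has $\|h_k\|^2=d/(2k+d)$, and has modulus $\binom{k+d-1}{k}$ at the vertex $x_0=1$. Hence some linear combination of $h_0,\dots,h_n$ has norm one and value $\gtrsim n^d$ at that vertex. Its grid norm is $\gtrsim(n^2/m)^{d/2}$. The constant polynomial covers the case $n^2\leq m$.
\end{proof}

For the second factor in (\ref{eq:defkappa}), Lemma~\ref{lem:hahn} reduces the problem to estimating $A_m$ on orthogonal polynomials of high degree. The density $\rho_y$ is smooth when all $y_i$ are large, but it has a singular factor $\xi_i^{y_i}$ when $y_i$ is a small noninteger. We treat these two situations separately.

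\subsection{Away from the Boundary}

\begin{lemma}
\label{lem:interior}
Let $s\geq1$ and $\Omega_s=\{y\in sS_d:y_i\geq4\text{ for all }i\}$. For $\nu\in\{0,2\}$ and every polynomial $h$,
\[
\|1_{\Omega_s}A_s\cL^\nu h\|\lesssim s^\nu\|h\|.
\]
\end{lemma}

\begin{proof}
Let $y\geq4$, $t>0$, and $\delta=|\sqrt t-\sqrt y|$, and put $H(y,t)=y^{-1/2}e^{-\delta^2/2}$. Since $g_y'=g_y\,(y-t)/t$, repeated differentiation gives, for $0\leq a\leq4$,
\[
|g_y^{(a)}(t)|\lesssim\frac{g_y(t)}{t^a}\left(|y-t|+\sqrt y\right)^a
\lesssim\frac{g_{y-a}(t)}{y^{a/2}}(1+\delta)^{2a}.
\]
Using $\sqrt{1+t}\lesssim\sqrt y\,(1+\delta)$ and (\ref{eq:gamma}), we obtain
\begin{equation}
\label{eq:derivative}
(1+t)^{a/2}|g_y^{(a)}(t)|\lesssim H(y,t).
\end{equation}
We also have that
\begin{equation}
\label{eq:H}
\int_0^\infty H\,dt\lesssim1,\qquad\int_4^\infty H\,dy\lesssim1,\qquad H(y,t)\lesssim\max(y,t)^{-1/2}.
\end{equation}

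Now let $y\in\Omega_s$. Then $\rho_y\in C^4(S_d)$, and so $A_s\cL^\nu h(y)=\langle h,\cL^\nu\rho_y\rangle$. The operator $\cL$ has the same form in the variables $t=s\xi$. Assign to a monomial operator $t^\beta\partial^\alpha$ the weight $\sum_i\max(\beta_i-\alpha_i/2,0)$. Every term of $\cL$ has weight at most one. By the Leibniz rule, every term of $\cL^\nu$ has weight at most $\nu$. For such a term, $t^\beta\lesssim s^\nu\prod_i(1+t_i)^{\alpha_i/2}$ on $sS_d$. Therefore, (\ref{eq:rho}) and (\ref{eq:derivative}) give
\[
|\cL^\nu\rho_y(\xi)|\lesssim s^{\nu+d+1/2}\prod_{i=0}^dH(y_i,t_i).
\]

The probability measure on $sS_d$ is $d!\,s^{-d}$ times Lebesgue measure in any $d$ of the coordinates. For fixed $y$, we bound the factor with the largest $y_i$ by a multiple of $s^{-1/2}$ and integrate the others using (\ref{eq:H}). This shows that the integral of $|\cL^\nu\rho_y(\xi)|$ in $\xi$ is $\lesssim s^\nu$. The same argument with the largest $t_i$ bounds its integral over $y\in\Omega_s$. The result follows from the Schur test.
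\end{proof}

\subsection{Near the Boundary}

Under the density $\rho_y$, the variables $\xi_0$ and $\xi'$ are independent. The first has the beta distribution with parameters $y_0+1$ and $s-y_0+d$, and the second has density $\rho_{y'}$, where $y'=(y_1,\dots,y_d)$. Hence (\ref{eq:jacobi}) gives
\begin{equation}
\label{eq:separate}
A_sq_k(y)=\sqrt{\frac{2k+d}d}\,\sum_{j=0}^k\Phi_{kj}(y_0)\,A_{s-y_0}q_{kj}(y'),
\end{equation}
where
\[
\Phi_{kj}(y_0)=\EE\left[(1-\xi_0)^jP^{(0,2j+d-1)}_{k-j}(1-2\xi_0)\right].
\]
The function $\Phi_{kj}$ is essentially a Hahn polynomial, and a classical hypergeometric transformation puts it in a form that is easy to estimate.

\begin{lemma}
\label{lem:representation}
Let $r=k-j$, $a=k+j+d$, and $b=s-k+1$. For $0\leq y\leq s$,
\begin{equation}
\label{eq:representation}
\Phi_{kj}(y)=\frac{(s-y+d)_j}{(s+d+1)_j}\sum_{l=0}^r\pi_l\,(-1)^l\binom yl,
\qquad
\pi_l=\binom rl\frac{(a)_l(b)_{r-l}}{(a+b)_r}.
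\end{equation}
\end{lemma}

\begin{proof}
The Jacobi polynomial equals ${}_2F_1(-r,a;1;\xi_0)$, and $a+b=s+d+1+j$. Integrating term by term gives
\[
\Phi_{kj}(y)=\frac{(s-y+d)_j}{(s+d+1)_j}\sum_{l=0}^r\frac{(-r)_l(y+1)_l}{l!^2}\,\frac{(a)_l}{(a+b)_l}.
\]
Pfaff's transformation states that
\[
\sum_{l=0}^r\frac{(-r)_l(y+1)_l}{l!^2}\,\theta^l=\sum_{l=0}^r(-1)^l\binom yl\binom rl\theta^l(1-\theta)^{r-l}.
\]
The linear functional $\theta^l\mapsto(a)_l/(a+b)_l$ sends $\theta^l(1-\theta)^{r-l}$ to $(a)_l(b)_{r-l}/(a+b)_r$. For $b>0$ this is the beta integral, and the general case follows because both sides are rational in $b$. Applying the functional proves the result.
\end{proof}

If $b>0$, then $(\pi_l)$ is the distribution of a beta-binomial random variable $X$. That is, $\theta$ has the beta distribution with parameters $a$ and $b$, and given $\theta$, the variable $X$ is binomial with parameters $r$ and $\theta$. For $\zeta\geq0$, define
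\[
\varepsilon(\zeta)=\frac1{(2+\zeta)(\log(2+\zeta))^{3/2}},
\qquad
\psi(\zeta,y)=\frac1{(2+\zeta)^2}+\frac{\min(y,1)}{(2+\zeta)^{1+\min(y,1)}}.
\]
Since $\int_0^\infty y^2R^{-2y}dy=1/(4\log^3R)$ for $R>1$, we have that
\begin{equation}
\label{eq:psi}
\int_0^4\psi(\zeta,y)^2\,dy\lesssim\varepsilon(\zeta)^2.
\end{equation}

\begin{lemma}
\label{lem:boundary}
Let $K\geq0$, $s\geq4$, and $0\leq j\leq k\leq s+K$, and put $\zeta=(k^2-j^2)/s$. Then $|\Phi_{kj}(y)|\lesssim\psi(\zeta,y)$ for $0\leq y\leq4$, with a constant depending only on $d$ and $K$.
\end{lemma}

\begin{proof}
The factor in front of the sum in (\ref{eq:representation}) is at most one. If $b<1$, then $b\geq1-K$, and so
\[
|(b)_i|\lesssim i!\qquad\text{and}\qquad\frac{(a+1)_r}{(a+b)_r}\leq e^{Kr/(a+b)}\lesssim1.
\]
In this case, $|\pi_l|$ is at most a constant times the same expression with $b$ replaced by $1$. It therefore suffices to estimate $\EE|\binom yX|$ when $b\geq1$ and $a+b\lesssim s$.

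For a binomial variable,
\[
\EE\left[\frac1{(X+1)(X+2)}\,\Big|\,\theta\right]\leq\frac1{(r+1)(r+2)\theta^2}.
\]
If $\zeta\geq4$, then $a\geq3$, and so $\EE\,\theta^{-2}\lesssim(a+b)^2/a^2$. Since $ra\geq s\zeta$, it follows that
\begin{equation}
\label{eq:moment}
\mathbb{P}(X=0)\leq\EE(1+X)^{-2}\lesssim(2+\zeta)^{-2}.
\end{equation}
This estimate is trivial for $\zeta<4$.

For $1\leq y\leq4$ we have that $|\binom yl|\lesssim(1+l)^{-2}$, and the result follows. For $0\leq y\leq1$ and $l\geq1$,
\begin{equation}
\label{eq:binomial}
(-1)^l\binom yl=-\frac yl\prod_{i=1}^{l-1}\left(1-\frac yi\right),
\end{equation}
which has modulus at most $yl^{-1-y}$. The result now follows from (\ref{eq:moment}) and the inequality $\EE(1+X)^{-1-y}\leq(\EE(1+X)^{-2})^{(1+y)/2}$.
\end{proof}

\subsection{The Norm of the Inverse}

For integers $z\geq0$, we group the degrees into the blocks
\[
\cK_z(s)=\{k\geq0:z\leq k^2/s<z+1\}.
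\]
The next theorem is the main step. Adding a dimension convolves $\varepsilon^2$ with itself, which does not change its order.

\begin{theorem}
\label{thm:block}
Let $d\geq0$, $K\geq0$, and $s\geq1$. If $q$ has degree at most $s+K$ and $q_k=0$ for $k\notin\cK_z(s)$, then
\[
\|A_sq\|\lesssim\varepsilon(z)\|q\|,
\]
with a constant depending only on $d$ and $K$.
\end{theorem}

\begin{proof}
We use induction on $d$ and assume that $q\neq0$. The case $d=0$ is trivial. If $s\leq8$, then $z$ and the degree are bounded, and $|A_sq|\leq\max|q|\lesssim\|q\|$. Suppose now that $d\geq1$ and $s>8$.

On $\Omega_s$ we apply Lemma~\ref{lem:interior}. If $z=0$, we take $\nu=0$. If $z\geq1$, then $q=\cL^2h$ with $\|h\|\leq(sz)^{-2}\|q\|$, and we take $\nu=2$. In both cases, $\|1_{\Omega_s}A_sq\|\lesssim\varepsilon(z)\|q\|$. By symmetry, it remains to consider the layer $y_0\leq4$.

For $0\leq w\leq z$, let $q^{(w)}$ be the sum of the terms of (\ref{eq:jacobi}) with $k\in\cK_z(s)$ and $j\in\cK_w(s)$. These polynomials are orthogonal and sum to $q$. For fixed $y_0\in[0,4]$, equation (\ref{eq:separate}) gives $A_sq^{(w)}(y_0,\cdot)=A_{s-y_0}R$, where
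\[
R=\sum_{j\in\cK_w(s)}\ \sum_{\substack{k\in\cK_z(s)\\j\leq k\leq s+K}}\sqrt{\frac{2k+d}d}\,\Phi_{kj}(y_0)\,q_{kj}.
\]
In this sum, $2+(k^2-j^2)/s\asymp2+z-w$. Moreover, the sum of $2k+d$ over the admissible $k$ is $\lesssim s$, because the terms $2k+1=(k+1)^2-k^2$ telescope. Orthogonality in $j$, the Cauchy--Schwarz inequality in $k$, and Lemma~\ref{lem:boundary} therefore give
\[
\|R\|^2\lesssim s\,\psi(z-w,y_0)^2\,\|q^{(w)}\|^2.
\]

For $j\leq s+K$, the numbers $j^2/s$ and $j^2/(s-y_0)$ differ by a bounded amount. Hence the degrees occurring in $R$ lie in boundedly many blocks $\cK_{w'}(s-y_0)$, each with $|w'-w|\lesssim1$. The induction hypothesis, with $K+4$ in place of $K$, gives $\|A_{s-y_0}R\|\lesssim\varepsilon(w)\|R\|$.

The marginal density of $y_0$ on $sS_d$ is at most $d/s$. Integrating in $y_0$ and using (\ref{eq:psi}), we obtain
\[
\|1_{\{y_0\leq4\}}A_sq^{(w)}\|\lesssim\varepsilon(w)\,\varepsilon(z-w)\,\|q^{(w)}\|.
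\]
Finally, one of $w$ and $z-w$ is at least $z/2$, and $\sum_w\varepsilon(w)^2$ converges, so
\[
\sum_{w=0}^z\varepsilon(w)^2\varepsilon(z-w)^2\lesssim\varepsilon(z)^2.
\]
Summing over $w$ with the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}
\label{thm:inverseL2}
For all $m\geq n\geq1$,
\[
\max_{0\neq p\in\cP_n}\frac{\|p\|}{\|p\|_{\mathrm{grid}}}\asymp\frac{G}{Z(\log Z)^{3/2}}.
\]
\end{theorem}

\begin{proof}
Write $\mu_k=\mu_k(m)$ and $z_0=n^2/m$. The right-hand side is comparable to $\mu_n^{-1/2}\varepsilon(z_0)$. For $k\leq n$, equation (\ref{eq:durrmeyer}) gives
\begin{equation}
\label{eq:ratio}
\frac{\mu_k}{\mu_n}=\prod_{i=k}^{n-1}\left(1+\frac{2i+d+1}{m-i}\right)\geq\exp\left(\frac{n^2-k^2}{2m}\right),
\end{equation}
where we have used $1+x\geq e^{x/2}$ on $[0,2]$.

Let $p(x)=A_mq(mx)$ with $q\in\cP_n$. By (\ref{eq:hahn}) and (\ref{eq:ratio}), the part of $q$ with degrees in $\cK_z(m)$ has norm $\lesssim\mu_n^{-1/2}e^{-(z_0-z)/4}\|p\|_{\mathrm{grid}}$. Theorem~\ref{thm:block} now gives
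\[
\|p\|\lesssim\mu_n^{-1/2}\|p\|_{\mathrm{grid}}\sum_{0\leq z\leq z_0}\varepsilon(z)e^{-(z_0-z)/4}
\lesssim\mu_n^{-1/2}\varepsilon(z_0)\|p\|_{\mathrm{grid}},
\]
which is the upper bound.

For the lower bound, suppose first that $Z$ is bounded. Then either $n\leq m/2$ or $m$ is bounded. In both cases, the product in (\ref{eq:ratio}) with $k=0$ is bounded, and so $p=1$ suffices. We may thus assume that $Z$ is large in terms of $d$.

Let $\cK$ consist of the $\lfloor m/n\rfloor$ largest integers not exceeding $n$. They all exceed $n/2$, and so $\sum_{k\in\cK}(2k+d)\asymp m$. We also have that $\mu_k\lesssim\mu_n$ for $k\in\cK$. Indeed, $\cK=\{n\}$ if $m<2n$, and otherwise the product in (\ref{eq:ratio}) has at most $m/n$ factors of size $1+O(n/m)$. Take
\[
q(\xi)=\sum_{k\in\cK}(2k+d)P_k^{(0,d-1)}(1-2\xi_0),
\]
so that
\[
p(x)=A_mq(mx)=\sum_{k\in\cK}(2k+d)\Phi_{k0}(mx_0).
\]
By (\ref{eq:hahn}),
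\begin{equation}
\label{eq:small}
\|p\|_{\mathrm{grid}}^2\lesssim m\mu_n.
\end{equation}

For $k\in\cK$, Lemma~\ref{lem:representation} gives $\Phi_{k0}(y)=\EE(-1)^X\binom yX$, where
\[
\EE X=\frac{k(k+d)}{m+d+1}\lesssim Z.
\]
For $0\leq y\leq1/2$ and $l\geq1$, the right-hand side of (\ref{eq:binomial}) is at most $-cy(1+l)^{-1-y}$, where $0<c<1$ is absolute. By Jensen's inequality and (\ref{eq:moment}),
\[
-\Phi_{k0}(y)\geq cy\,\EE(1+X)^{-1-y}-2\,\mathbb{P}(X=0)\geq c_dyZ^{-1-y}-C_dZ^{-2}.
\]
Since $Z$ is large, this implies that
\begin{equation}
\label{eq:large}
|p(x)|\gtrsim\frac m{Z\log Z}\qquad\text{whenever}\qquad\frac1{\log Z}\leq mx_0\leq\frac2{\log Z}.
\end{equation}
This layer has measure $\gtrsim1/(m\log Z)$, and so $\|p\|^2\gtrsim m\,\varepsilon(z_0)^2$. Comparing with (\ref{eq:small}) proves the lower bound.
\end{proof}

Combining Theorem~\ref{thm:inverseL2} with Lemma~\ref{lem:forward} gives the second estimate in (\ref{eq:main}).

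\begin{corollary}
\label{cor:kappaM}
For all $m\geq n\geq1$,
\[
\kappa_{M\rightarrow2}(V)\asymp G\,Z^{d/2-1}(\log Z)^{-3/2}.
\]
In particular, $\kappa_{M\rightarrow2}(V^{d,n,n})\asymp2^nn^{d/2-5/4}(\log n)^{-3/2}$ for $n\geq2$, whereas $\kappa_2(V^{d,n,n})\asymp e^nn^{-1/2}$.
\end{corollary}

\begin{remark}
The two norms require different amounts of oversampling. For fixed $d$, Corollary~\ref{cor:kappaM} shows that $\kappa_{M\rightarrow2}(V)$ stays bounded exactly when $n^2/m$ does. By Corollary~\ref{cor:kappa2}, $\kappa_2(V)$ stays within a constant factor of its limiting value $\kappa_2(M)^{1/2}\asymp2^nn^{-1/4}$ exactly when $n^{3/2}/m$ stays bounded.
\end{remark}

\section{Accuracy}

\subsection{The Uniform Norm}

Let $\Lambda$ be the largest value of $\max_{S_d}|p|$ over all $p\in\cP_n$ with $|p(\alpha/m)|\leq1$ at every node. For $d=1$, this is the quantity studied by Coppersmith and Rivlin \cite{coppersmith}.

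\begin{theorem}
\label{thm:uniform}
For all $m\geq n\geq1$,
\[
\frac G{Z\log Z}\lesssim\Lambda\lesssim Z^{d/2}\,G.
\]
In particular, if $d$ is fixed, $n/m\rightarrow0$, and $n^2/m\rightarrow\infty$, then $\log\Lambda\sim n^2/(2m)$.
\end{theorem}

\begin{proof}
For the lower bound, we may assume that $Z$ is large. By considering functions of $x_0$ alone, we may also assume that $d=1$. The polynomial in (\ref{eq:small}) is then $\lesssim m\mu_n(m)^{1/2}$ in modulus at every node, and the bound follows from (\ref{eq:large}).

For the upper bound, let $y\in mS_d$, and suppose that $y_0$ is its largest coordinate. Let $P\in\cP_{n'}$ with $n'\leq m$, and write $P(y/m)=\langle q,\rho_y\rangle$. We use the Cauchy--Schwarz inequality, (\ref{eq:hahn}), and $\|\rho_y\|^2\leq\max\rho_y$. By (\ref{eq:gamma}) and (\ref{eq:rho}), this gives
\begin{equation}
\label{eq:pointwise}
P(y/m)^2\lesssim\frac1{\mu_{n'}(m)}\prod_{i=1}^d(1+y_i)^{-1/2}\sum_{|\alpha|=m}P(\alpha/m)^2.
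\end{equation}
If $m\leq16d^2n$, then $N_m\lesssim Z^d$, and it suffices to take $P=p$.

Otherwise, let $r=\lceil\sqrt{m/Z}\rceil$ and $F(\theta)=\sin^2(r\theta/2)/(r\sin(\theta/2))^2$. Write $x=\sin^2(\theta/2)$ and $y_i/m=\sin^2(\theta_i/2)$, with angles in $[0,\pi]$. Then
\[
R_i(x)=F(\theta-\theta_i)+F(\theta+\theta_i)
\]
is a polynomial of degree less than $r$, and $R_i(y_i/m)\geq1$. Moreover, $R_i(x)\lesssim(1+r|\theta-\theta_i|)^{-2}$, and so
\[
\sum_{a=0}^mR_i(a/m)^2\lesssim\sum_{a\geq0}\left(1+\frac{|\sqrt a-\sqrt{y_i}|}{\sqrt Z}\right)^{-4}\lesssim Z\sqrt{1+y_i}.
\]
We take $P=p\prod_{i=1}^dR_i(x_i)$ and $n'=n+d(r-1)$. Then $n'\leq m/2$ and $(n'-n)n'\lesssim m$, which imply that $\mu_{n'}(m)\asymp\mu_n(m)$. Therefore, (\ref{eq:pointwise}) gives $p(y/m)^2\lesssim Z^dG^2$.

The last statement follows from $\log G^2=\sum_{i<n}\log\frac{m+i+1}{m-i}\sim n^2/m$.
\end{proof}

\subsection{The Block $LU$ Algorithm}

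Let $m=n$, and let $L^nU^n$ be the $LU$ decomposition of $V^{1,n,n}$, with $L^n$ unit lower triangular. Allen and Kirby \cite[Section~5]{allenkirby} showed that $V=LU$, where $L$ and $U$ are block triangular with blocks
\[
L_{ab}=L^n_{ab}V^{d-1,n-a,n-b}\qquad\text{and}\qquad U_{ab}=U^n_{ab}E^{d-1,n-b,n-a}.
\]
Here $E^{d-1,k,l}$ elevates the degree from $k$ to $l$ on $S_{d-1}$. Their algorithm solves $V\bfc=\bff$ by block substitution and calls itself recursively for the diagonal blocks of $L$.

Since $V^{1,n,n}$ is nonsingular and totally nonnegative, $L^n$ and $U^n$ are nonnegative \cite{cryer}. Hence $L$ and $U$ are nonnegative in every dimension. This is all that the backward error argument of de Boor and Pinkus \cite{deboor} requires.

\begin{corollary}
Let $n\geq2$. Suppose that the algorithm is run in the standard model of floating point arithmetic with unit roundoff $\epsilon$, that the entries of all the factors are stored with relative error at most $\epsilon$, and that off-diagonal blocks are applied by ordinary inner products. If $\eta=N_n\epsilon$ is sufficiently small in terms of $d$, then the computed coefficients $\widehat{\bfc}$ and the corresponding polynomial $\widehat p$ satisfy
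\[
\|\widehat{\bfc}-\bfc\|_2\lesssim\eta\,\frac{e^n}{\sqrt n}\,\|\widehat{\bfc}\|_2
\qquad\text{and}\qquad
\|\widehat p-p\|\lesssim\eta\,\frac{2^n}{n^{5/4}(\log n)^{3/2}}\,\|\widehat{\bfc}\|_\infty,
\]
where $p$ is the exact interpolant.
\end{corollary}

\begin{proof}
We show by induction on $d$ that $(V+\delta V)\widehat{\bfc}=\bff$ with $|\delta V|\lesssim\eta V$ entrywise. The case $d=0$ is trivial. Let $\widehat{\bfb}$ be the computed solution of $L\bfb=\bff$. By the usual analysis of substitution \cite[Chapter~8]{higham}, the computed right-hand side $\widehat{\mathbf r}_a$ in block row $a$ satisfies
\[
D_a\widehat{\mathbf r}_a=\bff_a-\sum_{b<a}(L_{ab}+\delta L_{ab})\widehat{\bfb}_b,
\]
where $|\delta L_{ab}|\lesssim\eta L_{ab}$ and $D_a$ is diagonal with entries $1+O(\eta)$. Applying the induction hypothesis to the diagonal blocks gives $(L+\delta L)\widehat{\bfb}=\bff$ with $|\delta L|\lesssim\eta L$.

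Since $U$ is triangular, $(U+\delta U)\widehat{\bfc}=\widehat{\bfb}$ with $|\delta U|\lesssim\eta U$. Therefore, $|\delta V|\lesssim\eta LU=\eta V$, as claimed.

It follows that $|V(\widehat{\bfc}-\bfc)|\lesssim\eta V|\widehat{\bfc}|$. The first estimate now follows from Corollary~\ref{cor:kappa2}. The rows of $V$ sum to one, so $\|\widehat p-p\|_{\mathrm{grid}}\lesssim\eta\|\widehat{\bfc}\|_\infty$, and the second follows from Theorem~\ref{thm:inverseL2}.
\end{proof}

\section{Conclusion}

We have found the order of the Euclidean and $L^2$ condition numbers of the equispaced Bernstein--Vandermonde matrix in every fixed dimension, uniformly in the degree and the number of nodes. For interpolation, their exponential rates are $e$ and $2$. This proves the advantage of the $L^2$ norm observed in \cite{allenkirby}, and it shows that higher dimensions change the conditioning by at most a power of $n$.

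Apart from Theorem~\ref{thm:sigmamin}, we have not tracked the dependence of the constants on $d$. In the uniform norm, our upper and lower bounds still differ by a power of $Z$, and the exact order there remains to be found.

\end{document}
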